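\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cQ}{\mathcal Q}\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}\newcommand{\cK}{\mathcal K}
\newcommand{\sH}{\mathsf H}\newcommand{\sF}{\mathsf F}\newcommand{\sU}{\mathsf U}
\newcommand{\one}{\mathbf 1}\newcommand{\ip}[2]{\langle #1,#2\rangle}
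\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf Optimal feedback under time-varying delays:\\ An exact entropy threshold for closed-loop solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}\quad A finite-horizon stochastic linear quadratic problem is studied in which finitely many time-varying delays act on the state and the control, in the drift and in the diffusion. The coefficients are bounded and deterministic, the delays are $C^1$ with derivative less than one, the state weights are nonnegative, and the control weight is uniformly positive. The delayed controls in the diffusion couple different instants of time. Let $h$ be the exponential growth rate of the resulting graph and $\kappa$ the condition number of the coupling. If $\sqrt\kappa\tanh(h/4)<1$, there is an optimal feedback, common to all initial times, whose gains are measures on the past state and control. The threshold is exact: for every $h>0$ there is a problem with smooth data and $\sqrt\kappa\tanh(h/4)=1$ that has no such feedback. The criterion always holds if the diffusion contains one time-varying control delay, or any number of constant ones. For two constant delays $d_1,d_2>0$, solvability for all coefficients persists under small perturbations of the delays if and only if the horizon is shorter than $d_1+d_2$. Otherwise an arbitrarily small smooth perturbation, with suitable bounded measurable coefficients in a suitable dimension, excludes even nonlinear continuous feedback.

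\medskip
\noindent{\bf Keywords:} stochastic linear quadratic control, time-varying delays, closed-loop solvability, triangular factorization

\section{Introduction}

\subsection{Optimal control problems with time-varying delays}

Let $T,r>0$ and $\T=[-r,T]$. Given delays $\delta_1,\dots,\delta_d:[0,T]\to[0,r]$, put $\tau_0(t)=t$ and $\tau_i(t)=t-\delta_i(t)$. By a \emph{delay operator} we mean a map
\begin{equation}\label{delayop}
(\cA x)(t)=\sum_{i=0}^dA_i(t)x(\tau_i(t))+\int_{-r}^tA_*(t,s)x(s)\,ds,\qquad t\in[0,T],
\end{equation}
with matrix coefficients. The finite sum in \eqref{delayop} is denoted by $\cA^0x$. For delay operators $\cA,\cB,\cC,\cD,\cQ$, consider the state equation
\begin{equation}\label{state}
\begin{cases}
dx(t)=(\cA x+\cB u)(t)\,dt+(\cC x+\cD u)(t)\,dW(t),\quad t\in(t_0,T),\\
x=\xi\ \text{ on }[-r,t_0],\qquad u=\varsigma\ \text{ on }[-r,t_0),
\end{cases}
\end{equation}
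and the cost functional
\begin{equation}\label{cost}
J(t_0,\xi,\varsigma;u)=\E\Big\{|Nx(T)|^2+\int_{t_0}^T\big[|\cQ x|^2+\ip{Ru}{u}\big]dt\Big\}.
\end{equation}
Here $x(t)\in\R^n$, $u(t)\in\R^m$, $N$ is a matrix, and $W$ is a scalar Brownian motion with augmented filtration $\mathbb F=(\mathcal F_t)$. The \emph{initial data} are $t_0\in[0,T)$, $\xi\in C([-r,t_0];\R^n)$ and $\varsigma\in L^2(-r,t_0;\R^m)$.

\medskip
\noindent{\bf Problem (P).} Minimize \eqref{cost}, subject to \eqref{state}, over the space $L^2_{\mathbb F}(t_0,T;\R^m)$ of adapted square integrable controls.
\medskip

A minimizer and its state form an \emph{open-loop optimal pair}, and the infimum is the value $V(t_0,\xi,\varsigma)$. Our counterexamples belong to the special case
\begin{equation}\label{special}
dx(t)=\sum_{i=0}^dD_i(t)u(\tau_i(t))\,dW(t),\qquad J=\E\Big\{|x(T)|^2+\int_{t_0}^T\ip{Ru}{u}\,dt\Big\}.
\end{equation}

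\subsection{Motivations}

When $R$ is uniformly positive, an optimal control exists by convexity. The purpose of linear quadratic (LQ) theory is to generate it by a feedback law. We review the models, methods and conclusions available for this purpose.

\smallskip
{\bf I.} Feedback has been constructed for several classes of models.

$\bullet$ Deterministic systems with state and control delays are treated by Ichikawa \cite{Ich} and Delfour \cite{Del}.

$\bullet$ The work closest to ours is that of Meng, Wang and Zhang \cite{MWZ}. They allow measurable time-varying coefficients, distributed terms and one constant pointwise delay, and they obtain a feedback in the past state and control. Their diffusion term contains the delayed state but not the delayed control.

$\bullet$ A delayed control does enter the diffusion in Zhang--Xu \cite{ZX} and Lefebvre--Miller \cite{LM}, with one constant delay. Xu and Zhang \cite{XZ} study stabilization with several constant input delays.

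In \cite{MWZ} it is asked whether a single framework and a single feedback construction can cover the existing models. This suggests the following question.

\emph{{\bf(Q1)}: Can an optimal feedback be constructed when several time-varying delays enter every term of the state equation?}

\smallskip
{\bf II.} Delayed controls in the diffusion obstruct two natural methods.

$\bullet$ The Volterra transformation of \cite{MWZ}, which rests on the theory of Hamaguchi and Wang \cite{HW}, removes a control delay by shifting the variable of integration. In a stochastic integral this would also shift the Brownian motion.

$\bullet$ The factorization method obtains feedback from a triangular factorization of the Hessian of the cost. See \cite{MFS} for hereditary problems and \cite{WW} for time-invariant systems, where regularity of the factor is a known difficulty. Positive invertible operators factor if they are Hilbert--Schmidt perturbations of the identity \cite{GK} or scalar Wiener--Hopf operators \cite{Bes}. Our Hessian is of neither type, and Larson \cite{Lar} proved that some positive invertible operators do not factor.

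\emph{{\bf(Q2)}: Is this obstruction real, and if so, exactly where does it begin?}

\smallskip
{\bf III.} The stochastic results above assume that the pointwise delays are exactly constant. In applications this is only an approximation.

\emph{{\bf(Q3)}: Does the theory for constant delays extend to delays that are nearly constant?}

\subsection{Contributions and novelties}

We attach to Problem (P) a graph that records which values of the control are coupled through the pointwise terms of the diffusion. Its exponential growth rate $h$ is called the \emph{entropy}, and $\kappa$ is the condition number of the coupling (Definition \ref{def:hk}). All results assume bounded deterministic coefficients, $C^1$ delays with $\dot\delta_i<1$, and a uniformly positive $R$. Closed-loop solvability refers to measure-valued gains that serve all initial times (Definition \ref{def:cl}).

\begin{itemize}
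\item Problem (P) is closed-loop solvable whenever
\begin{equation}\label{threshold}
\sqrt\kappa\,\tanh(h/4)<1
\end{equation}
(Theorem \ref{thm:main}). In particular, no further condition is needed when $h=0$. This covers one time-varying control delay in the diffusion, or any number of constant ones, with arbitrary delays in the other terms. This answers (Q1) in the range \eqref{threshold}.

\item No weaker condition on $(h,\kappa)$ suffices. Every point of the curve $\sqrt\kappa\tanh(h/4)=1$ is attained by a problem with $C^\infty$ delays and coefficients that is not closed-loop solvable (Theorem \ref{thm:sharp}). This answers (Q2).

\item All problems with two delays near a positive constant pair $(d_1,d_2)$ are closed-loop solvable if and only if $T<d_1+d_2$ (Corollary \ref{cor:robust}). For $T\ge d_1+d_2$ we construct problems with $h\sqrt\kappa\le1000$ for which no continuous causal law, linear or not, singles out the optimal control (Theorem \ref{thm:none}). Their coefficients are bounded and measurable. Like their dimension, the coefficients depend on how close the delays are to constants. This answers (Q3).
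\end{itemize}

Section 2 fixes the setting. Section 3 contains the transformation of the problem and the threshold theorems. Section 4 treats particular configurations of delays, and Section 5 concludes. The longer proofs are in the Appendix.

\section{Preliminary}

We make the following assumptions.

\medskip
\noindent{\bf(A1)} Each $\delta_i$ is $C^1$ on $[0,T]$ with $\dot\delta_i<1$. All coefficients in \eqref{state} and \eqref{cost} are deterministic, bounded and Borel.

\smallskip
\noindent{\bf(A2)} $R(t)$ is symmetric, and $R(t)\ge\lambda I$ for some constant $\lambda>0$.
\medskip

Functions on a subinterval of $\T$ are extended by zero. A linear operator is \emph{causal} if, for every $t$, it preserves the property of vanishing before $t$. Under (A1), delay operators are causal and bounded from $L^2(\T)$ to $L^2(0,T)$. Moreover, \eqref{state} has a unique continuous solution, and $\E\sup|x|^2<\infty$; see \cite{Moh}.

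Let $\Phi(\cdot,s)$ vanish before $s$, equal $I$ at $s$, and solve $\dot x=\cA x$ on $(s,T)$. By Gronwall's inequality $\Phi$ is bounded, and $|\Phi(t,s)-\Phi(t,s')|\le C|s-s'|$ for $t\ge s\vee s'$. Put
\[
(\cL w)(t)=\int_0^t\Phi(t,s)(\cB w)(s)\,ds,\qquad w\in L^2(0,T;\R^m).
\]
After a change of variables, $\cL$ is a Volterra operator with bounded kernel.

A \emph{word} is a finite composition of the maps $\tau_i^{\pm1}$, on its natural domain. Write $s\sim t$ if $s=g(t)$ for some word $g$. Fixed points of a word at which its derivative differs from $1$ are isolated. We discard the countably many classes that contain such points. Then $\Delta(t,g(t))=g'(t)$ is well defined, and $\Delta(t,s)\Delta(s,s')=\Delta(t,s')$. Splitting the relation into countably many pieces of graphs of words gives, for Borel $\Psi\ge0$,
\begin{equation}\label{transport}
\int_\T\sum_{s\sim t}\Psi(t,s)\Delta(t,s)\,dt=\int_\T\sum_{t\sim s}\Psi(t,s)\,ds.
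\end{equation}
We call $X$ an \emph{atomic operator} with matrix $\mathsf X$ if
\[
(Xy)(t)=\sum_{s\sim t}\mathsf X(t,s)\Delta(t,s)^{1/2}y(s)
\]
and the same formula with $|\mathsf X(t,s)|$ defines a bounded operator on $L^2$. By Fubini's theorem and \eqref{transport}, products and adjoints of atomic operators correspond to products and transposes of their matrices. This calculus is standard for measured equivalence relations \cite{FM}.

Let $\mathfrak A$ consist of the sums of an atomic operator and a Hilbert--Schmidt operator. It contains the delay operators and is closed under products and adjoints. Each $X\in\mathfrak A$ has a measure kernel $X(t,ds)$ whose total variation is square integrable in $t$. Testing on rational intervals shows that the operator determines this kernel for a.e.\ $t$.

\begin{definition}\label{def:cl}
A \emph{closed-loop strategy} is a pair of Borel kernels $(K_1,K_2)$ with the following properties. $K_1(t,\cdot)$ is a finite $\R^{m\times n}$-valued measure on $[-r,t]$, with total variation in $L^2(0,T)$. $K_2(t,\cdot)$ is a finite $\R^{m\times m}$-valued measure on $[-r,t)$, and $|K_2|$ acts boundedly on $L^2$. The strategy is \emph{optimal} if, for all initial data, the system formed by \eqref{state} and
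\begin{equation}\label{feedback}
u(t)=\int_{[-r,t]}K_1(t,ds)x(s)+\int_{[-r,t)}K_2(t,ds)u(s),\qquad t\in(t_0,T),
\end{equation}
has exactly one solution with $u\in L^2_{\mathbb F}$, and this solution is an open-loop optimal pair. Problem (P) is \emph{closed-loop solvable} if an optimal strategy exists.
\end{definition}

\begin{remark}
The law \eqref{feedback} includes the current, pointwise and distributed gains of \cite{MWZ}. We require one strategy for all initial times, as is the case for gains given by a Riccati equation. Without this requirement a strategy could simply replay a plan computed from the initial history. Both of our negative theorems use it.
\end{remark}

\section{The closed-loop solvability of Problem (P)}

\subsection{Problem transformation}

We first exchange the noise for an additional running cost. For $y=(x,u)$ put $\Sigma y=\cC x+\cD u$. A \emph{path from $t$} is a deterministic pair $y$ on $\T$, with $x$ bounded and Borel and $u\in L^2$, such that $x$ is absolutely continuous on $[t,T]$ and $\dot x=\cA x+\cB u$ there. Examples are
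\[
Y_t\eta=(\Phi(\cdot,t)\eta,0),\quad \eta\in\R^n,\qquad\text{and}\qquad \Lambda w=(\cL w,w).
\]
The paths with the same history as $y$ at time $t$ are $y+\Lambda w$, $w\in L^2(t,T)$. For a bounded Borel function $P$ with values in the nonnegative symmetric $n\times n$ matrices, define
\[
I_P(t;y)=|Nx(T)|^2+\int_t^T\big[|\cQ x|^2+\ip{Ru}{u}+\ip{P\Sigma y}{\Sigma y}\big]ds,\qquad
V_P(t;y)=\min_{w\in L^2(t,T)}I_P(t;y+\Lambda w).
\]
By causality, for $w\in L^2(t,T)$,
\begin{equation}\label{expand}
I_P(t;y+\Lambda w)=I_P(t;y)+2\ip{\cM y}{w}+\ip{Hw}{w},
\end{equation}
where, with $\cL_Tw=(\cL w)(T)$,
\begin{equation}\label{gradient}
\cM y=Ru+(\cC\cL+\cD)^*P\Sigma y+(\cQ\cL)^*\cQ x+(N\cL_T)^*Nx(T),\qquad H=\cM\Lambda\ge\lambda I.
\end{equation}
These operators take values in $L^2(0,T;\R^m)$ and do not depend on $t$.

Now let $y=(x,u)$ solve \eqref{state}, and put $\sigma=\Sigma y$. The martingale representation theorem gives $u=\bar u+\int_{t_0}^Tu^s\,dW(s)$ in $L^2(\T)$, where $\bar u=\E[u|\mathcal F_{t_0}]$. Since $u$ is adapted, $u^s$ vanishes before $s$. Let $\bar y$ be the path from $t_0$ with the given data and control $\bar u$, and let $y^s=Y_s\sigma(s)+\Lambda u^s$.

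\begin{proposition}\label{prop:trans}
Let {\rm(A1)--(A2)} hold. Then $y=\bar y+\int_{t_0}^Ty^s\,dW(s)$, and for every $P$ as above,
\begin{equation}\label{decomp}
J(t_0,\xi,\varsigma;u)=\E I_P(t_0;\bar y)+\E\int_{t_0}^T\big[I_P(s;y^s)-\ip{P(s)\sigma(s)}{\sigma(s)}\big]ds.
\end{equation}
\end{proposition}

\subsection{The solvability of the Riccati equation}

We choose $P$ so that the minimum over $u^s$ of the bracket in \eqref{decomp} is zero. Let $H_t^{-1}$ be the inverse of the compression of $H$ to $L^2(t,T)$, extended by zero. The requirement is
\begin{equation}\label{riccati}
\ip{P(t)\eta}{\eta}=V_P(t;Y_t\eta)=I_P(t;Y_t\eta)-\ip{H_t^{-1}\cM Y_t\eta}{\cM Y_t\eta},\qquad t\in[0,T],\ \eta\in\R^n.
\end{equation}
Its unknown is a matrix function of one variable. Without delays, \eqref{riccati} is an integrated form of Wonham's Riccati equation \cite{Won}.

\begin{theorem}\label{thm:ric}
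Let {\rm(A1)--(A2)} hold. Then \eqref{riccati} has a unique bounded nonnegative Borel solution $P$. For all initial data, Problem {\rm(P)} has a unique optimal control, and $V(t_0,\xi,\varsigma)=V_P(t_0;y)$ for any path $y$ from $t_0$ with these data.
\end{theorem}

\subsection{The entropy threshold}

From now on $P$ is the solution of \eqref{riccati}. By \eqref{gradient}, $H$ differs by a Hilbert--Schmidt operator from the \emph{coupling operator}
\begin{equation}\label{coupling}
H^0=R+(\cD^0)^*P\,\cD^0\qquad\text{on }L^2(0,T;\R^m).
\end{equation}
This operator is atomic. Its matrix $\sH(t,s)$ vanishes unless $s=\tau_j\tau_i^{-1}(t)$ for some $i,j$. We regard $\sH$ as a scalar matrix indexed by $(0,T)\times\{1,\dots,m\}$.

\begin{definition}\label{def:hk}
The \emph{coupling graph} has vertex set $(0,T)\times\{1,\dots,m\}$, and distinct vertices $a,b$ are adjacent if $\sH(a,b)\ne0$. Let $\cN_k$ be the essential supremum over $a$ of the number of vertices within distance $k$ of $a$. The \emph{entropy} and the \emph{condition number} of Problem (P) are
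\[
h=\limsup_{k\to\infty}\frac1k\log\cN_k,\qquad \kappa=\|H^0\|\,\|(H^0)^{-1}\|.
\]
\end{definition}

One always has $h\le\log(m(d+1)^2)$ and $\kappa\le\lambda^{-1}(\|R\|_\infty+\|P\|_\infty\|\cD^0\|^2)$. The next two theorems are our main result.

\begin{theorem}\label{thm:main}
Let {\rm(A1)--(A2)} hold and suppose that $\sqrt\kappa\tanh(h/4)<1$. Then Problem {\rm(P)} has an optimal closed-loop strategy $(K_1,K_2)$. There is a bounded matrix function $\rho$ with bounded inverse such that, for all initial data and all controls,
\begin{equation}\label{square}
J(t_0,\xi,\varsigma;u)=V(t_0,\xi,\varsigma)+\E\int_{t_0}^T\big|\rho\,(u-K_1x-K_2u)\big|^2dt.
\end{equation}
For a.e.\ $t$, each $K_i(t,\cdot)$ is the sum of an $L^2$ density and of atoms at points $s\sim t$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $h_0>0$ there is a problem of the form \eqref{special} that satisfies {\rm(A1)--(A2)}, has $C^\infty$ delays and coefficients, has $h=h_0$ and $\kappa=\coth^2(h_0/4)$, and is not closed-loop solvable. Its dimension and its number of delays depend on $h_0$.
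\end{theorem}

\begin{corollary}
Let $h_0\ge0$ and $\kappa_0\ge1$. All problems satisfying {\rm(A1)--(A2)}, $h\le h_0$ and $\kappa\le\kappa_0$ are closed-loop solvable if and only if $\sqrt{\kappa_0}\tanh(h_0/4)<1$.
\end{corollary}

\begin{remark}
Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then \eqref{threshold} reads $q^2e^h<1$. In the Euclidean norm, influence decays along the graph like $q^k$. This is the estimate of Demko, Moss and Smith \cite{DMS}; for decay of triangular factors of matrices indexed by the integers, see \cite{KSW}. The influence may be spread over $e^{hk}$ instants, and its total variation is then of order $(qe^{h/2})^k$. Theorem \ref{thm:sharp} attains this rate with smooth delays, using the Rudin--Shapiro recursion \cite{Rud}. The corollary concerns classes of problems: \eqref{threshold} is not claimed to be necessary for an individual problem.
\end{remark}

\section{Important cases}

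\subsection{Case I: One control delay in the diffusion}

Suppose that $D_l=0$ for all $l\in\{0,\dots,d\}$ other than $i$ and $j$. An edge of the coupling graph then fixes the time or moves it by $(\tau_j\tau_i^{-1})^{\pm1}$. Hence $\cN_k\le m(2k+1)$ and $h=0$.

\begin{corollary}\label{cor:one}
Let {\rm(A1)--(A2)} hold, and let at most two of $D_0,\dots,D_d$ be nonzero. Then Problem {\rm(P)} is closed-loop solvable. If $d=1$ and $\delta_1>0$, there is an optimal feedback of the form
\[
u(t)=k_0(t)x(t)+k_1(t)x(\tau_1(t))+k_2(t)u(\tau_1(t))+\int_{-r}^t\big[k_3(t,s)x(s)+k_4(t,s)u(s)\big]ds,
\]
with $k_2=0$ if $D_1=0$.
\end{corollary}

\begin{remark}
For a constant delay and $D_1=0$, this is the form of the feedback in \cite{MWZ}. That paper also admits inhomogeneous terms and square integrable drift coefficients, which we do not consider. The gain $k_2$ comes from the delayed control in the diffusion.
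\end{remark}

\subsection{Case II: Constant control delays in the diffusion}

If the delays with $D_i\neq0$ are constant, an edge moves the time by a difference of two of them, where $\delta_0=0$. Hence $\cN_k\le m(2k+1)^d$ and again $h=0$.

\begin{corollary}
Let {\rm(A1)--(A2)} hold, and let $\delta_i$ be constant whenever $D_i\ne0$. Then Problem {\rm(P)} is closed-loop solvable. These delays need not be commensurate, and the other delays may vary in time.
\end{corollary}

\subsection{Case III: Two nearly constant delays}

Let $d=2$, and suppose first that $T\le\min\delta_1+\min\delta_2$. As partial maps of $(0,T)$, the maps $\tau_2$ and $\tau_1^{-1}$ have disjoint domains and disjoint ranges. Together they form one injective partial map $g$. Each edge moves the time by $g^j$ with $|j|\le2$, so $h=0$.

On longer horizons, feedback can fail in a stronger sense than in Theorem \ref{thm:sharp}. A \emph{continuous causal law} is a continuous, possibly nonlinear, map
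\[
\cK:C(\T;\R^n)\times L^2(\T;\R^m)\to L^2(0,T;\R^m)
\]
such that, for every $t$, the restriction of $\cK(x,u)$ to $(0,t)$ depends only on the restriction of $(x,u)$ to $[-r,t]$. Every closed-loop strategy is such a law.

\begin{theorem}\label{thm:none}
Let $0<d_1,d_2<r$ and $T\ge d_1+d_2$. Every $C^\infty$ neighbourhood of the constant pair $(d_1,d_2)$ contains a pair $(\delta_1,\delta_2)$, with $\delta_1$ constant, that has the following property. There are a problem of the form \eqref{special} with these delays, satisfying {\rm(A1)--(A2)} and $h\sqrt\kappa\le1000$, and a nonzero $w\in L^2(0,T;\R^m)$ such that:
\begin{itemize}
\item[\rm(i)] Suppose that $\cK$ is a continuous causal law and that, for all initial data, the optimal pair satisfies $u=\cK(x,u)$ on $(t_0,T)$. Then, for zero data at $t_0=0$, every multiple of $w$ and its state also satisfy $u=\cK(x,u)$. Thus the closed-loop system has solutions of arbitrarily large cost, while the value is zero.
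\item[\rm(ii)] The function $t\mapsto V(t,0,w|_{[-r,t)})$ is not absolutely continuous.
\end{itemize}
\end{theorem}

Combining this with the first paragraph and Theorem \ref{thm:main} gives the following.

\begin{corollary}\label{cor:robust}
Let $0<d_1,d_2<r$. The constant pair $(d_1,d_2)$ has a $C^\infty$ neighbourhood in which all problems satisfying {\rm(A1)--(A2)} are closed-loop solvable if and only if $T<d_1+d_2$.
\end{corollary}

\begin{remark}
Since $h\sqrt\kappa<4$ implies \eqref{threshold}, admitting all continuous causal laws changes the critical size of $h\sqrt\kappa$ by at most an absolute factor. The obstruction in Theorem \ref{thm:none} is the failure of triangular factorization discovered by Larson \cite{Lar}. The proof realizes it with two nearly constant delays and controlled entropy. The length $d_1+d_2$ arises from the graph behind the periodicity theorem of Fine and Wilf \cite{FW}.
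\end{remark}

\section{Concluding remarks}

Under (A1)--(A2), optimal controls always exist and the Riccati equation \eqref{riccati} is always solvable. Feedback requires more. For measure-valued gains, $\sqrt\kappa\tanh(h/4)<1$ is the exact condition on $(h,\kappa)$ that guarantees it. We have not determined the exact threshold for general continuous laws. We also do not know whether the coefficients in Theorem \ref{thm:none} can be taken smooth, as they are in Theorem \ref{thm:sharp}.

\section*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}\renewcommand{\thetheorem}{A.\arabic{theorem}}

\noindent{\bf The proof of Proposition \ref{prop:trans}:}
\begin{proof}
Write $\bar y=(\bar x,\bar u)$. Variation of constants, with $\sigma$ regarded as given, yields
\begin{equation}\label{voc}
x(t)=\bar x(t)+\cL(u-\bar u)(t)+\int_{t_0}^t\Phi(t,s)\sigma(s)\,dW(s).
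\end{equation}
The stochastic Fubini theorem gives $y=\bar y+\int y^sdW(s)$, both in $L^2(\T)$ and for each $x(t)$. The functional $I_P(t_0;\cdot)$ is a bounded quadratic form in $(x,u,x(T))\in L^2\times L^2\times\R^n$, and $y^s$ vanishes before $s$. By the It\^o isometry,
\[
\E I_P(t_0;y)=\E I_P(t_0;\bar y)+\E\int_{t_0}^TI_P(s;y^s)\,ds.
\]
The left side equals $J+\E\int_{t_0}^T\ip{P\sigma}{\sigma}ds$.
\end{proof}

\noindent{\bf The proof of Theorem \ref{thm:ric}:}
\begin{proof}
\emph{Step 1: Existence.} Put $P_0=0$ and $\ip{P_{k+1}(t)\eta}{\eta}=V_{P_k}(t;Y_t\eta)$. Since $V_P$ is monotone in $P$, the sequence increases. The zero control gives $|P_{k+1}(t)|\le C+C\int_t^T|P_k|ds$, so $|P_k(t)|\le Ce^{C(T-t)}$. Thus $P_k$ converges pointwise and boundedly to some $P$. The corresponding operators $\cM$ and $H$ converge strongly. So do the $H_t^{-1}$, because $H\ge\lambda I$. Passing to the limit gives \eqref{riccati}.

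\emph{Step 2: Uniqueness.} The minimum in $V_P(t;Y_t\eta)$ is attained at $\widehat Y_t\eta$, where $\widehat Y_t=Y_t-\Lambda H_t^{-1}\cM Y_t$. The operator $H_t^{-1}H$ is the projection onto $L^2(t,T)$ that is orthogonal for $\ip{H\cdot}{\cdot}$, so it is strongly continuous in $t$. By the continuity of $\Phi$, the map $t\mapsto\Sigma\widehat Y_t\in L^2$ is continuous. Its range is compact, so for some $\varepsilon>0$,
\begin{equation}\label{ui}
\sup_t\int_t^{(t+\varepsilon)\wedge T}|\Sigma\widehat Y_t(s)|^2ds\le\tfrac12 .
\end{equation}
If $P'$ is another solution, then
\[
\ip{(P'-P)(t)\eta}{\eta}\le\int_t^T\ip{(P'-P)\Sigma\widehat Y_t\eta}{\Sigma\widehat Y_t\eta}\,ds,
\]
and the same holds with the two solutions interchanged. By \eqref{ui}, $P=P'$ on successive intervals of a fixed length, going backward from $T$.

\emph{Step 3: The optimal control.} By \eqref{decomp} and \eqref{riccati}, $J\ge V_P(t_0;y)$ for any path $y$ with the given data. Let $\bar y$ be the path attaining $V_P$. By \eqref{ui}, the stochastic Volterra equation
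\[
\sigma(t)=\Sigma\bar y(t)+\int_{t_0}^t(\Sigma\widehat Y_s)(t)\,\sigma(s)\,dW(s)
\]
can be solved in $L^2_{\mathbb F}$ by contraction on successive intervals of length $\varepsilon$, as in \cite{HW}. The pair $y=\bar y+\int\widehat Y_s\sigma(s)dW(s)$ satisfies \eqref{voc} and $\Sigma y=\sigma$, so it solves \eqref{state}. For this pair the bracket in \eqref{decomp} vanishes, and the lower bound is attained. The optimal control is unique because $J$ is strictly convex.
\end{proof}

\noindent{\bf The proof of Theorem \ref{thm:main}:}
\begin{proof}
Let $\alpha I\le H^0\le\beta I$ with $\beta/\alpha=\kappa$. As \eqref{threshold} is strict, we may enlarge $\beta$ slightly and assume $\kappa>1$. With $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the hypothesis is $q^2e^h<1$.

\emph{Step 1: The bounds $\alpha I\le\sH\le\beta I$ hold on $\ell^2$ of almost every class.} Suppose that the upper bound fails. By countability there are words $g_1,\dots,g_k$, rational vectors $c_1,\dots,c_k$ and a set $Z$ of positive measure with this property: for $t\in Z$, the points $g_i(t)\in(0,T)$ are distinct and
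\[
\sum_{i,j}\ip{\sH(g_i(t),g_j(t))c_j}{c_i}>\beta\sum_i|c_i|^2.
\]
The points moved by a word are covered by countably many intervals, each disjoint from its image. We may therefore shrink $Z$ so that each of the finitely many words $g_j^{-1}\tau_l\tau_{l'}^{-1}g_i$ either fixes $Z$ pointwise or maps no point of $Z$ into $Z$. In particular, the sets $g_i(Z)$ are disjoint. Define $u(g_i(t))=g_i'(t)^{-1/2}c_i$ for $t\in Z$, and $u=0$ elsewhere. Integrating the inequality over $Z$ gives $\ip{H^0u}{u}>\beta\|u\|^2$, a contradiction. The lower bound is proved in the same way.

\emph{Step 2: The inverse triangular factor.} Order the vertices by time and then by component. Fix a connected component $O$ on which Step 1 and the bounds $\cN_k$ hold. For $a\in O$, let $\sH_a$ be the compression of $\sH$ to $\{b\in O:b\succeq a\}$, let $e_a$ be the unit vector at $a$, and put
\[
f_a=\sH_a^{-1}e_a\big/\ip{\sH_a^{-1}e_a}{e_a}^{1/2},\qquad \sF(b,a)=f_a(b).
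\]
The Neumann series shows that $\sF$ is Borel. Since $(\sH f_a)(b)=0$ for $b\succ a$, we have $\sF^\top\sH\sF=I$. Both $\sF$ and $\sF^\top\sH$ are lower triangular.

Chebyshev polynomials give polynomials $\pi_k$ of degree less than $k$ with $|1-z\pi_k(z)|\le2q^k$ on $[\alpha,\beta]$. The vector $\pi_k(\sH_a)e_a$ vanishes at distance $k$ or more from $a$. Hence, as in \cite{DMS},
\begin{equation}\label{decay}
\sum_{\dist(a,b)\ge k}|f_a(b)|^2\le Cq^{2k},\qquad C=4\beta/\alpha^2.
\end{equation}
Let $\sF_k$ be the part of $\sF$ at distance exactly $k$. View $u$ as a scalar function on the vertices, and let $\int da$ mean integration in time and summation over components. By the Cauchy--Schwarz inequality and \eqref{transport},
\[
\int\Big(\sum_b|\sF_k(b,a)|\Delta(a,b)^{1/2}|u(b)|\Big)^2da\le Cq^{2k}\int\sum_{\dist(a,b)=k}\Delta(a,b)|u(b)|^2da\le Cq^{2k}\cN_k\|u\|^2.
\]
Since $\sum_kq^k\cN_k^{1/2}<\infty$, the matrix $\sF$ defines a causal atomic operator $F$.

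\emph{Step 3: Invertibility of $F$.} The order on $O$ may be dense, so $\sF^\top\sH\sF=I$ does not by itself show that $F$ is onto. Take finite sets $O_l\uparrow O$. Let $\sH^l$ be the compression of $\sH$ to $O_l$, and construct $f_a^l$ from it as in Step 2. In finite dimension,
\[
(\sH^l)^{-1}(b,b')=\sum_{a\in O_l}f_a^l(b)f_a^l(b').
\]
Inverses of increasing compressions of a coercive operator converge strongly. Thus $f_a^l\to f_a$, and the left side tends to $\sH^{-1}(b,b')$. The estimate \eqref{decay} holds uniformly in $l$, so the summands are bounded by $Cq^{\dist(a,b)+\dist(a,b')}$. This bound is summable in $a$, because $\sum_kq^{2k}\cN_k<\infty$. Dominated convergence gives $\sH^{-1}=\sF\sF^\top$. Hence the causal atomic operator $G^0=F^*H^0$ is a two-sided inverse of $F$, and $H^0=(G^0)^*G^0$.

\emph{Step 4: Factorization of $H$.} We use the following theorem of Gohberg and Krein \cite[Chapter IV]{GK}. If a positive invertible operator on $L^2(0,T;\R^m)$ differs from $I$ by a Hilbert--Schmidt operator, then it equals $(I+Z)^*(I+Z)$, where $Z$ and $(I+Z)^{-1}-I$ are causal and Hilbert--Schmidt. Apply this to $F^*HF$ and put $G=(I+Z)G^0$. Then $H=G^*G$, and $G^{\pm1}\in\mathfrak A$ are causal. Let $\rho(t)$ be the atom of $G(t,\cdot)$ at $t$. It is bounded, and its inverse $\sF(t,t)$ is bounded.

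Put $\mathcal E y=(G^{-1})^*\cM y$. Since $G$ maps $L^2(t,T)$ onto itself, \eqref{expand} gives, for every path $y$ from $t$,
\begin{equation}\label{detsquare}
I_P(t;y)=V_P(t;y)+\int_t^T|\mathcal Ey|^2ds.
\end{equation}
Moreover, $\mathcal E\Lambda=G$.

\emph{Step 5: Elimination of the future.} By \eqref{gradient}, $\mathcal Ey=X_1x+X_2u+\nu x(T)$, with $X_1,X_2\in\mathfrak A$ and $\nu\in L^2$. For a path from $t_0$, and $t_0\le t<s\le T$,
\[
x(s)=\Phi(s,t)x(t)+\int_t^s\Phi(s,\theta)\big[\cA(x\one_{[-r,t)})+\cB u\big](\theta)\,d\theta.
\]
After changes of variables, the last term consists of integrals of $x|_{[-r,t)}$ and $u$ against bounded kernels that do not depend on $t_0$. Insert this formula into $\int_{(t,T]}X_1(t,ds)x(s)+\nu(t)x(T)$. As $|X_1|(t,\T)+|\nu(t)|$ is square integrable, we obtain
\begin{equation}\label{causalform}
\mathcal Ey=kx+E_1x+E_2u\qquad\text{a.e.\ on }(t_0,T).
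\end{equation}
Here $k\in L^2$ is a matrix function, $E_1\in\mathfrak A$ has kernel carried by $[-r,t]$, and $E_2-X_2$ is Hilbert--Schmidt. None of these depends on $t_0$.

Take $t_0=0$ and $y=\Lambda w$ in \eqref{causalform}. This gives $E_2=G-(k+E_1)\cL$ on $L^2(0,T)$, and the last term is causal and Hilbert--Schmidt. Hence $E_2(t,\cdot)$ is carried by $[-r,t]$ and has the atom $\rho(t)$ at $t$. Therefore
\[
K_1=-\rho^{-1}(k+E_1),\qquad K_2=I-\rho^{-1}E_2
\]
form a closed-loop strategy of the stated type. Write $\mathcal Ry=\rho(u-K_1x-K_2u)$. Then $\mathcal Ey=\mathcal Ry$ on $(t,T)$ for every path $y$ from $t$.

\emph{Step 6: The stochastic problem.} By Proposition \ref{prop:trans}, $\mathcal Ry=\mathcal R\bar y+\int\mathcal Ry^sdW(s)$. For the term $kx$ this uses the representation of each $x(t)$, and the other terms are bounded operators on $L^2$. Also, $\mathcal Ry^s$ vanishes before $s$. Thus \eqref{decomp}, \eqref{riccati} and \eqref{detsquare} give
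\[
J-V=\E\int_{t_0}^T|\mathcal R\bar y|^2dt+\E\int_{t_0}^T\!\!\int_s^T|\mathcal Ry^s|^2dt\,ds=\E\int_{t_0}^T|\mathcal Ry|^2dt,
\]
which is \eqref{square}. So a control satisfies \eqref{feedback} if and only if it is optimal. By Theorem \ref{thm:ric}, there is exactly one such control.
\end{proof}

\noindent{\bf The proof of Corollary \ref{cor:one}:}
\begin{proof}
Only the position of the atoms for $d=1$ remains to be checked. The atomic part of $X_1x+X_2u$ is
\[
F^*\big[Ru+(\cD^0)^*P(\cC^0x+\cD^0u)\big].
\]
Each class is a monotone chain $\{\tau_1^j(t)\}$. The bracket links a point only to itself and its neighbours in the chain, and $F^*$ links $t$ only to points $t'\ge t$. So the atoms in $[-r,t]$ lie at $t$ and $\tau_1(t)$. If $D_1=0$, the bracket acts on $u$ by multiplication, and $k_2=0$.
\end{proof}

Both remaining proofs concern \eqref{special}, with $\cD$ involving only values of $u$ on $(0,T)$. In that case $P\equiv I$, $H=H^0=R+\cD^*\cD$, and
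\begin{equation}\label{specialcost}
J(t_0,\xi,\varsigma;u)=|\xi(t_0)|^2+\E\ip{Hu}{u}-\int_0^{t_0}\big[\ip{R\varsigma}{\varsigma}+|\cD\varsigma|^2\big]dt.
\end{equation}
Hence the optimal control is the deterministic continuation of $\varsigma$ that minimizes $\ip{Hu}{u}$.

\medskip
\noindent{\bf The proof of Theorem \ref{thm:sharp}:}
\begin{proof}
\emph{Step 1: An isometry.} Put $q=e^{-h_0/2}$. Let $n=m$ be a power of $2$ with $a=(\log m)/h_0\ge4$. Let $\sU$ be the normalized Sylvester--Hadamard matrix of order $m$. It is symmetric and orthogonal, with entries $\pm m^{-1/2}$. For $k\ge1$, let $l_k$ be the largest integer not exceeding $ak-\sqrt k$ that has the parity of $k$. These integers are positive and strictly increasing. Put $\varepsilon_l=m^{-k}$ if $l=l_k$, and $\varepsilon_l=0$ for all other $l$.

Let $\varphi_\theta$ be the flow on $[0,1]$ of a smooth vector field that is positive on $(1/3,2/3)$ and zero elsewhere. Then $T_\theta z=\sqrt{\varphi_\theta'}\,z\circ\varphi_\theta$ is a unitary group on $L^2(0,1)$. Split $z\in L^2(0,\infty;\R^m)$ into \emph{layers} $z_l=z(l+\cdot)|_{(0,1)}$, and define an isometry $S$ by
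\[
(Sz)_0=0,\qquad (Sz)_l=\sU\operatorname{diag}(T_{c\varepsilon_l})_{c=0}^{m-1}\,z_{l-1},\quad l\ge1.
\]
Thus $Sz(s)$ involves $z$ only at the points $g_c(s)<s$, where $g_c(l+y)=l-1+\varphi_{c\varepsilon_l}(y)$.

\emph{Step 2: The control problem.} Let $T=2$ and $\phi(s)=2-(1+s)^{-1}$. Identify $u\in L^2(0,2;\R^m)$ unitarily with the pair
\[
z(s)=\sqrt{\phi'(s)}\,u(\phi(s)),\qquad \zeta(s)=\sqrt{\phi'(s)}\,u(\phi(s)-1),\qquad s>0.
\]
Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1/4,\infty)$. Put $\gamma(s)=\chi(s)/(2(1+s)^2)$. Take $R=(1-q)^2I$. Let $\cD u$ vanish on $(0,1)$, and on $(1,2)$ let it correspond to
\[
\sqrt q\,\big[(I-S)\chi z+\gamma\zeta\big].
\]
This involves $u(t)$, $u(t-1)$ and, for $t>3/2$, the values of $u$ at $\phi g_c\phi^{-1}(t)$.

Write $g_c(s)=s-1+r_c(s)$. All derivatives of $r_c$ decay exponentially. With $v=2-t$,
\[
2-\phi g_c\phi^{-1}(t)=\frac{v}{1-v+v\,r_c(1/v-1)}.
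\]
So $\phi g_c\phi^{-1}$ is smooth on $[3/2,2]$ with positive derivative. Extend it to a smooth map of $[0,2]$ into $\T$, with positive derivative and not exceeding the identity. The coefficients of $\cD$ are built from the cutoff, from $(2-t)^2$ and from square roots of these derivatives, so they are smooth. Thus (A1)--(A2) hold with $d=m+1$.

\emph{Step 3: The condition number.} Solving $(I+S)z=z'$ layer by layer gives $\|z_l\|^2\le(l+1)\|z'\|^2$. Since $\sum_l(l+1)^{-3}/4\le1$, it follows that $\gamma^2\le(I+S)^*(I+S)$. Hence
\[
q^{-1}\cD\cD^*\le(I-S)(I-S)^*+(I+S)^*(I+S)=3I+SS^*\le4I.
\]
Therefore $(1-q)^2I\le H\le(1+q)^2I$, and $\kappa\le\coth^2(h_0/4)$.

\emph{Step 4: The entropy.} Since $S^*S=I$, the blocks of $q^{-1}\cD^*\cD$ are $\chi(2I-S-S^*)\chi$, $\gamma(I-S)\chi$, its adjoint, and $\gamma^2$. So an edge either fixes the coordinate $s$ or joins $s$ to some $g_c(s)$. Each $s$ corresponds to $2m$ vertices.

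A walk of length at most $k$ from $l+y$ ends at a point $l'+\varphi_\theta(y)$ with $|l'-l|\le k$. Here $\theta$ is a sum of at most $k$ terms $\pm c\varepsilon_{l''}$, with all $l''$ in one of $k+1$ windows of $k$ consecutive integers. Suppose that the terms of $(l_i)$ in that window are $l_{i+1},\dots,l_{i+j}$. Then $\theta\in m^{-i-j}\mathbb Z$ and $|\theta|\le km^{-i}$, which leaves at most $2km^j+1$ values. Also $j\le k$ and $k\ge a(j-1)-\sqrt j-2$, so $j\le k/a+C\sqrt k$. Thus $\cN_k\le Ck^3e^{h_0k+C\sqrt k}$, and $h\le h_0$.

\emph{Step 5: Identification of the gain.} Call $\bigcup_l(l+1/3,l+2/3)$ the \emph{core}. Functions supported in the core form a reducing subspace for $S$, and $\chi=1$ there. Let $t_0\in[1,3/2)$, $\xi=0$, and let the control history be supported in the core. Then so is the optimal control. On this subspace,
\[
\ip{Hu}{u}=\big\|(I-qS)z+q(I-qS^*)^{-1}(I-S^*)\gamma\zeta\big\|^2+\text{a term depending only on }\zeta.
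\]
Both $I-qS$ and its inverse are causal. So, at the optimum, the function inside the norm vanishes after $t_0$. On the part of layer $0$ after $t_0$ this says that
\begin{equation}\label{layer0}
z=-q\gamma\zeta+(1-q)\sum_{l\ge1}q^l(S^*)^l\gamma\zeta.
\end{equation}

Suppose that $(K_1,K_2)$ is an optimal strategy. For the data above, $u$ is deterministic and $x$ has the same law as $-x$. Hence \eqref{feedback} forces $u=K_2u$ after $t_0$.

First take $\zeta=0$. By \eqref{layer0}, $u$ vanishes on $(t_0,3/2)$. Use rational $t_0$, and histories that are coordinate vectors times indicators of rational intervals. It follows that, for a.e.\ $t\in(1,3/2)$, the measure $K_2(t,\cdot)$ vanishes on the core part of $(1,t)$.

Next take $t_0=1$ and histories of the same kind, with $\zeta$ supported in the core of layer $l\ge1$. For a.e.\ $t$ in the core of layer $0$, the restriction of $K_2(t,\cdot)$ to the corresponding part of $(0,1)$ must then be the kernel of $(1-q)q^l(S^*)^l\gamma$.

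\emph{Step 6: Its total variation is infinite.} The gaps $l_j-l_{j-1}$ are odd, $l_1$ is odd, and $\sU^2=I$. So the map $S^{l_k}$ from layer $0$ to layer $l_k$ is
\[
\sU\operatorname{diag}(T_{cm^{-k}})\cdots\sU\operatorname{diag}(T_{cm^{-1}})
=\sum_{c_1,\dots,c_k}\sU_{c_kc_{k-1}}\cdots\sU_{c_2c_1}\,\sU e_{c_k}e_{c_1}^\top\;T_{c_1m^{-1}+\dots+c_km^{-k}}.
\]
The $m^k$ flow times are distinct and lie in $[0,1)$, and the flow acts freely on the core. Each matrix coefficient has norm $m^{-(k-1)/2}$. The factor $\gamma$ and the square roots of the Jacobians of $\phi$ and $\varphi_{-\theta}$ multiply each atom by at least $c_0l_k^{-3}$, with $c_0>0$ independent of $k$. Hence, for a.e.\ $t$ in the core of layer $0$,
\[
|K_2|(t,(0,1))\ge c_0(1-q)\,l_k^{-3}q^{l_k}m^{k/2}\ge c_0(1-q)\,l_k^{-3}e^{h_0\sqrt k/2}\longrightarrow\infty.
\]
This is a contradiction, so the problem is not closed-loop solvable. Theorem \ref{thm:main} now gives $\sqrt\kappa\tanh(h/4)\ge1$. Therefore the bounds on $\kappa$ and $h$ in Steps 3 and 4 are equalities.
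\end{proof}

Before proving Theorem \ref{thm:none}, we construct an auxiliary quadratic form on $L^2(0,1)$. Let $b_j(y)$ be the $j$th binary digit of $y$, and let $X_j$ be the unitary involution that flips this digit. The $X_j$ commute, so $f(X)$ is defined for every continuous $f$ on $\{\pm1\}^{\mathbb N}$. Write $\one$ both for the constant function and for the sequence $(1,1,\dots)$, so that $f(X)\one=f(\one)\one$. For $f>0$ put
\[
\mu_f(y)=\min\big\{\ip{f(X)\phi}{\phi}:\ \phi=1\text{ on }(0,y)\big\}.
\]
This function is nondecreasing, with $\mu_f(0)=0$ and $\mu_f(1)=f(\one)$. It is continuous, by the strong continuity of projections used in the proof of Theorem \ref{thm:ric}.

Fix an integer $o\ge0$. For $k=1,2,4,8,\dots$ choose disjoint blocks $\{o_k+1,\dots,o_k+2^{16k}-1\}$, in increasing order, with $o_k\ge o+k^2$. Given $\epsilon\in\{\pm1\}^{\mathbb N}$, run a \emph{binary search} in block $k$ as follows. Start with $i=0$. For $l=16k-1,\dots,0$, read $\epsilon_{o_k+i+2^l}$, and add $2^l$ to $i$ if this sign is $-1$. The output is the final value of $i$.

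Let $\mathbf E_j$ average over the first $j$ signs of the block, with the others set to $+1$. Under $\mathbf E_j$ the output is at most $j$. It equals $j$ with probability $2^{-\operatorname{wt}(j)}$, where $\operatorname{wt}(j)$ counts the ones in the binary expansion of $j$. Assigning signs to the outputs $0,1,2,\dots$ one after another, we obtain a $\pm1$-valued function $s_k$ of the output with
\begin{equation}\label{jumps}
|\mathbf E_js_k-\mathbf E_{j-1}s_k|\ge2^{-\operatorname{wt}(j)},\qquad1\le j<2^{16k}.
\end{equation}

\begin{lemma}\label{lem:singular}
Let $0<c\le1/8$ and $f=\big(1+c\sum_{k=1,2,4,\dots}2^{-k}s_k\big)^{-1}$. Then $d\mu_f$ is singular with respect to Lebesgue measure.
\end{lemma}

\begin{proof}
\emph{Step 1: A recursion.} For any positive continuous $g$, put $g_\pm=g(\pm1,\cdot)$. Let $g^0$ and $g^1$ be the harmonic and arithmetic means of $g_+$ and $g_-$, and let $\vartheta_g=(g_+-g_-)/(g_++g_-)$. If $\phi_0,\phi_1$ are the two halves of $\phi$, rescaled to $(0,1)$, completing the square gives
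\[
\ip{g(X)\phi}{\phi}=\tfrac12\ip{g^0(X)\phi_0}{\phi_0}+\tfrac12\ip{g^1(X)\psi}{\psi},\qquad\psi=\phi_1+\vartheta_g(X)\phi_0.
\]
Consequently
\[
\mu_g(y/2)=\tfrac12\mu_{g^0}(y),\qquad \mu_g((1+y)/2)=\tfrac12g^0(\one)+\tfrac12(1+\vartheta_g(\one))^2\mu_{g^1}(y).
\]
The left half therefore receives the fraction $(1-\vartheta_g(\one))/2$ of the mass of $d\mu_g$.

Let $f^{b_1\dots b_j}$ denote iterated means, and put $z_j=f^{b_1\dots b_j}(\one)$. Let $\theta_j=\vartheta_g(\one)$ for $g=f^{b_1\dots b_{j-1}}$. The average density of $d\mu_f/f(\one)$ on the dyadic interval with digits $b_1,\dots,b_l$ is
\[
Z_l=\prod_{j\le l}\big(1+(2b_j-1)\theta_j\big).
\]
We now use Kakutani's argument \cite{Kak}. Since $\frac12(\sqrt{1+\theta}+\sqrt{1-\theta})\le e^{-\theta^2/8}$, the sequence $Z_l^{1/2}\exp(\sum_{j\le l}\theta_j^2/8)$ is a nonnegative supermartingale for Lebesgue measure. If $\sum\theta_j^2=\infty$ everywhere, then $Z_l\to0$ a.e., and $d\mu_f$ is singular. As $1/2\le f\le2$, we have $|z_j-z_{j-1}|\le4|\theta_j|$. So it suffices to prove that $\sum(z_j-z_{j-1})^2=\infty$ for every digit sequence.

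\emph{Step 2: The contribution of one block.} Set all signs after block $k$ equal to $+1$. Then $1/f=\Psi+c2^{-k}s_k$, where $\Psi\in[1/2,3/2]$ depends only on the first $o_k$ signs. Taking the first $o_k$ means gives a two-valued function $\bar z(1-\eta s_k)$ with $\bar z\ge1/2$. Means are monotone and homogeneous. Hence $(1+\eta)/(1-\eta)$ lies between the extreme values of $(\Psi+c2^{-k})/(\Psi-c2^{-k})$, which gives
\[
\tfrac23c2^{-k}\le\eta\le2c2^{-k}.
\]
After $j$ further means, $z_{o_k+j}$ lies between the harmonic and the arithmetic $\mathbf E_j$-mean of this function. These are $\bar z(1-\eta^2)/(1+\eta\mathbf E_js_k)$ and $\bar z(1-\eta\mathbf E_js_k)$. Thus
\[
0\le\bar z(1-\eta\mathbf E_js_k)-z_{o_k+j}\le2\bar z\eta^2.
\]
If $\operatorname{wt}(j)=k$, then \eqref{jumps} yields
\[
|z_{o_k+j}-z_{o_k+j-1}|\ge\bar z\eta(2^{-k}-2\eta)\ge c4^{-k}/6.
\]
There are $\binom{16k}{k}\ge16^k$ such $j$. Each block therefore contributes at least $c^2/36$ to the sum of squares.
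\end{proof}

\noindent{\bf The proof of Theorem \ref{thm:none}:}
\begin{proof}
Run the searches for $k=1,2,4,\dots$ in succession. For a finite string $\omega$ of answers $\pm$, let $j(\omega)$ be the index read next. No index is read twice. Search $k$ ends after $l_k=16(2k-1)<32k$ answers, so $j(\omega)\ge o+(|\omega|/32)^2$. Let $\one_\omega(\epsilon)$ indicate that the answers begin with $\omega$. Then $s_k=\sum_{|\omega|=l_k}s_k(\omega)\one_\omega$ for certain signs $s_k(\omega)$.

\emph{Step 1: Three maps near the identity.} Put $a_+=1/4$, $a_-=3/4$ and $\psi_\pm(y)=a_\pm+(y-a_\pm)/3$. For $\omega=\omega_1\dots\omega_l$, let $\psi_\omega=\psi_{\omega_l}\circ\dots\circ\psi_{\omega_1}$. The intervals $\psi_\omega((5/12,7/12))$ are the gaps of a Cantor set, so they are pairwise disjoint. Let $\Gamma=(11/24,13/24)$ and $\Gamma_\omega=\psi_\omega(\Gamma)$. Choose $\chi_0\in C_c^\infty(5/12,7/12)$ equal to $1$ on $\Gamma$, and $\chi_1\in C_c^\infty(0,1)$ equal to $1$ on $[1/4,3/4]$. For an integer $L\ge1$ define
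\[
g_0(y)=y-\sum_\omega|\Gamma_\omega|2^{-j(\omega)}\chi_0(\psi_\omega^{-1}(y)),\qquad g_\pm(y)=y-(1-3^{-1/L})(y-a_\pm)\chi_1(y).
\]
The $C^p$ norm of the series is at most $C_p\sum_l2^l3^{pl}2^{-o-(l/32)^2}$. So, for large $o$ and $L$, these maps are diffeomorphisms of $[0,1]$, equal to the identity near the ends and arbitrarily close to it in $C^\infty$. On $[1/4,3/4]$ we have $g_\pm^L=\psi_\pm$. In the affine coordinate that identifies $\Gamma_\omega$ with $(0,1)$, the map $g_0$ is the translation by $-2^{-j(\omega)}$.

\emph{Step 2: The delays.} Choose distinct coprime positive integers $n_1,n_2$ with large sum and with $n_1/n_2$ close to $d_1/d_2$. Put $n_*=n_1+n_2+2$ and $\ell=(d_1+d_2)/(n_*+1)$. Then $n_i\ell$ is close to $d_i$, and the \emph{cells} $(k\ell,(k+1)\ell)$, $0\le k\le n_*$, lie in $(0,T)$. Identify each cell affinely with $(0,1)$.

Join two elements of $\{1,\dots,n_*\}$ if they differ by $n_1$ or $n_2$. This graph is connected. Indeed, addition of $n_1$ modulo $n_1+n_2$ is a single cycle on the first $n_1+n_2$ vertices, and each of the last two vertices is joined to an earlier one. The graph has $n_*+2$ edges. Those of length $n_1$ form a forest, which we extend to a spanning tree. Three edges $\{k_i,k_i-n_2\}$, $i\in\{0,+,-\}$, remain. Define
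\[
\tau_1(t)=t-n_1\ell,\qquad \tau_2(\ell(k_i+y))=\ell(k_i-n_2+g_i(y)),\quad y\in(0,1),
\]
and $\tau_2(t)=t-n_2\ell$ elsewhere. Choosing first $n_1,n_2$ and then $o,L$, we place the delays in the given neighbourhood.

Call cell $n_1$ the \emph{home cell}. Follow the tree from it to $k_i$, apply $\tau_2$, and return along the tree. This word acts on the home cell as $g_i$ and never enters cell $0$.

\emph{Step 3: A contraction that performs the searches.} To \emph{transport} a function $z$ by a map $g$ means to replace it by $(z/\sqrt{g'})\circ g^{-1}$. On $L^2(\ell,T;\R^2)$ we allow three kinds of \emph{moves}:
\begin{itemize}
\item[(a)] transport one component by $\tau_1^{\pm1}$ or $\tau_2^{\pm1}$, discarding what is not mapped into $(\ell,T)$;
\item[(b)] exchange the components on a Borel set of times;
\item[(c)] multiply by $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.
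\end{itemize}
Let $\iota_\omega$ embed $L^2(0,1)$ isometrically, by an affine change of variable, into the first component over the interval $\Gamma_\omega$ of the home cell. Perform the following operations in order:
\begin{enumerate}
\item exchange the components on the part of each $\Gamma_\omega$ where digit $j(\omega)$ equals $1$;
\item transport the second component by the word for $g_0$;
\item apply (c);
\item transport the first component by the word for $g_+^L$, and the second by the word for $g_-^L$;
\item exchange the components on $\psi_-([1/4,3/4])$.
\end{enumerate}
This is a sequence of moves $S_0,\dots,S_{M-1}$, with $M\ge5$ and exactly one move of kind (c). By construction,
\begin{equation}\label{round}
S_{M-1}\cdots S_0\,\iota_\omega=\iota_{\omega+}\Xi^+_{j(\omega)}+\iota_{\omega-}\Xi^-_{j(\omega)},\qquad
\Xi_j^\pm\phi(y)=\one_{\{b_j(y)=0\}}\frac{\phi(y)\pm\phi(y+2^{-j})}{\sqrt2}.
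\end{equation}

Take $n=m=2M+1$, and write $u=(u_*,u_0,\dots,u_{M-1})$ with $u_*$ scalar and $u_i\in\R^2$. We call $i$ the \emph{stage} of $u_i$, and we regard $\iota_\omega$ as mapping into stage $0$. Let $(t_1,t_2)$ be the copy of $\Gamma$ in cell $0$, and let $\iota$ embed $L^2(0,1)$ in the same way into the component $u_*$ over it.

Define $S$ on $L^2(0,T;\R^m)$ by $(Su)_*=0$ and $(Su)_{i+1}=S_i(u_i|_{(\ell,T)})$, with indices modulo $M$, subject to one change. On the range of $\iota_\emptyset$, replace this output by $\iota_\emptyset\iota^*u$, which is a transport by $\tau_1^{-1}$. Then $S$ is a contraction and $S\iota=\iota_\emptyset$.

The operator $\Xi_j^\pm$ acts on digit $j$ alone, and $(\Xi_j^\pm)^*\Xi_j^\pm=(I\pm X_j)/2$. Since no index is read twice, \eqref{round} gives
\begin{equation}\label{powers}
S^{1+lM}\iota=\sum_{|\omega|=l}\iota_\omega\Xi_\omega,\qquad\Xi_\omega^*\Xi_\omega=\one_\omega(X),
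\end{equation}
where $\Xi_\omega$ is the product of the operators met along $\omega$. As $\sum_{|\omega|=l}\one_\omega=1$, every $S^p\iota$ is an isometry. Because $S$ is a contraction, it follows that $S^*S^{p+1}\iota=S^p\iota$. Since also $\iota^*S=0$, the ranges of the $S^p\iota$ are mutually orthogonal.

\emph{Step 4: The control problem.} Put $q=2^{-1/(64M)}$. For $|\omega|=l_k$ set
\[
v_\omega=c\,2^{-k}s_k(\omega)\,q^{-2-2M|\omega|}/(1-q^2),
\]
and set $v_\omega=0$ for all other strings. Since $l_k<32k$, we have $|v_\omega|\le c/(q^2(1-q^2))$. Fix $c\in(0,1/8]$ so that $|v_\omega|\le(1-q)/6$. Let $\Theta$ be the diagonal multiplication operator equal to $(1+v_\omega)^{-1}$ on the range of $\iota_\omega$ and to $1$ elsewhere. Define
\[
H=(I-qS)\Theta(I-qS)^*=q(I-S)\Theta(I-S)^*+(1-q)(\Theta-qS\Theta S^*).
\]
From the form of the moves, $S\Theta S^*$ is a diagonal multiplication operator. So is the last term, and it is at least $(1-q)(\inf\Theta-q\sup\Theta)\ge(1-q)^2/2$.

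The quadratic form of the first term is the sum, over the components $\nu$, of $q\int\Theta_\nu|u_\nu-(S^*u)_\nu|^2ds$. Each $(S^*u)_\nu(s)$ has one of two forms. Either it is a combination of components of $u(s)$, or it equals $\one_Z(s)\sqrt{g'(s)}\,u_{\nu'}(g(s))$ with $Z$ Borel and $g=\tau_i^{\pm1}$. If $g=\tau_i^{-1}$, substitute $s=\tau_i(t)$ in the integral over $Z$, and add the integral over the complement to the multiplication term. Each remaining integrand is then the square of a combination of $u(t)$, $u(\tau_1(t))$ and $u(\tau_2(t))$ with bounded coefficients. Taking these combinations as the rows of $\cD$, we obtain $H=R+\cD^*\cD$ with $R\ge\frac12(1-q)^2I$. This defines a problem \eqref{special} satisfying (A1)--(A2).

\emph{Step 5: Its entropy and condition number.} The coupling graph is the graph of $S+S^*$. Move (c) produces disjoint complete bipartite blocks with two vertices on each side. Apart from the edges of these blocks, each vertex has at most one successor and at most one predecessor under $S$. A shortest path that enters a block can leave it in at most three ways, and it then runs $M-1$ steps without any choice. Hence $\cN_k\le C(k+1)3^{k/(M-1)}$, and $h\le(\log3)/(M-1)$. Also $\sqrt\kappa\le4/(1-q)\le512M$. As $M\ge5$, we get $h\sqrt\kappa\le1000$.

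\emph{Step 6: Proof of (ii).} By \eqref{powers} and the orthogonality of the ranges,
\[
\ip{H^{-1}\iota\phi}{\iota\phi}=\Big\|\Theta^{-1/2}\sum_{p\ge0}q^pS^p\iota\phi\Big\|^2
=\frac{\|\phi\|^2}{1-q^2}+\sum_\omega v_\omega q^{2+2M|\omega|}\ip{\one_\omega(X)\phi}{\phi}
=\frac{\ip{f(X)^{-1}\phi}{\phi}}{1-q^2},
\]
with $f$ as in Lemma \ref{lem:singular}. By the Schur complement formula,
\begin{equation}\label{schur}
\min\{\ip{Hu}{u}:\iota^*u=\phi\}=(1-q^2)\ip{f(X)\phi}{\phi}.
\end{equation}
On cell $0$, all variables outside the range of $\iota$ are uncoupled, so the minimizer vanishes on them.

Write $\|u\|_H^2=\ip{Hu}{u}$. Let $\Pi_tu$ minimize this norm among the functions equal to $u$ on $(0,t)$. Then $I-\Pi_t$ is the $H$-orthogonal projection onto $L^2(t,T)$, and $\Pi_s\Pi_t=\Pi_{s\wedge t}$. Put $w=\Pi_{t_2}\iota\one\neq0$ and $\mu(t)=\|\Pi_tw\|_H^2$. This function is constant before $t_1$ and after $t_2$. By \eqref{schur},
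\[
\mu(t_1+y(t_2-t_1))=(1-q^2)\mu_f(y),\qquad y\in[0,1].
\]
By Lemma \ref{lem:singular}, $\mu$ is continuous, nonconstant and singular. By \eqref{specialcost}, $V(t,0,w|_{[-r,t)})$ differs from $\mu(t)$ by an absolutely continuous function. This proves (ii).

\emph{Step 7: Proof of (i).} For a deterministic $u$, let $x^u=\int_0^\cdot\cD u\,dW$ be the state with zero data. We claim that, for each $a\in[0,T)$,
\begin{equation}\label{restart}
\Pi_au=\cK(x^{\Pi_au},\Pi_au)\quad\text{on }(a,T),\ \text{a.s.}
\end{equation}
By \eqref{specialcost}, $\Pi_au$ is optimal for the data $(a,\xi,u|_{[-r,a)})$, whatever $\xi$ is. Its state is $\xi$ continued by $\xi(a)+\int_a^\cdot\cD\Pi_au\,dW$. By hypothesis the feedback relation holds a.s.\ for each fixed $\xi$. The stochastic integral is independent of $\mathcal F_a$, so Fubini's theorem lets us take $\xi=x^u|_{[-r,a]}$. This proves \eqref{restart}.

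Since $d\mu$ is singular, there are finite unions $U_j$ of disjoint open intervals in $(0,T)$ with $|U_j|\to T$ and $\int_{U_j}d\mu\to0$. Put
\[
w_j=w-\sum_{(a,b)}(\Pi_b-\Pi_a)w,
\]
where the sum runs over the intervals of $U_j$. Then $\|w_j-w\|_H^2=\int_{U_j}d\mu\to0$. For each of these intervals, $\Pi_bw_j=\Pi_aw_j$, so $w_j=\Pi_aw_j$ on $(0,b)$. By \eqref{restart} and causality, $w_j=\cK(x^{w_j},w_j)$ on $U_j$, a.s.

By Doob's inequality, $x^{w_j}\to x^w$ uniformly a.s.\ along a subsequence. Continuity of $\cK$ and $|U_j|\to T$ now give $w=\cK(x^w,w)$ on $(0,T)$, a.s. The same argument applies to $\theta w$ for every $\theta\in\R$. The cost of this solution is $\theta^2\|w\|_H^2$, whereas the value for zero data is $0$.
\end{proof}

\end{document}
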